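\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\tv}{\tilde v}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\tb}{\tilde\beta}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}

\title{On the effective precision of seeded block Lanczos computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greenbaum's model of the finite precision Lanczos algorithm, and its recent block
versions, replace each eigenvalue by an interval whose guaranteed radius is at best
proportional to the local error $\epsilon$, whatever the block size. We study the block
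Lanczos recurrence with a randomly perturbed starting block and with the zero block
$v_0$ replaced by a tiny random \emph{seed}. If $\epsilon$ is small enough relative to
these two perturbations, then with high probability the computed vectors and
coefficients stay close to those obtained from an explicit block Toeplitz matrix, which
is known before the computation. The rounding errors may be arbitrary, and no global
reorthogonalization is used. From this model we deduce that blocking can multiply the
effective precision. Consider a positive definite system with $p$ right-hand sides,
padded with $2p$ rows and suitably seeded, and keep consecutive blocks orthogonal. With
high probability, the residual of Lanczos-based block CG satisfies Greenbaum's minimax
bound with intervals of radius $(C\epsilon/\sigma^2)^p$ around all well-separated simple
eigenvalues. The bound holds up to a factor $C$ and down to an accuracy of order
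$C\sigma$, where $\epsilon^{1/5}\le\sigma\le1/C$. For fixed $p$ and failure probability,
$C$ is polynomial in the dimension, the iteration number, the condition number and the
inverse separation. On a family of examples, this reduces the bound on the number of
iterations by a factor proportional to $p$.
\end{abstract}

\section{Introduction}

The Lanczos algorithm generates an orthonormal basis of a Krylov subspace of a symmetric
matrix $A$ by a three-term recurrence. In finite precision arithmetic the basis loses its
orthogonality, and eigenvalues that have been found once are found again. These repeated
copies delay the convergence of the conjugate gradient (CG) method. The mechanism was
explained by Paige \cite{Pa1980}.

Greenbaum \cite{Gr1989} proved that the computed tridiagonal matrix is the exact one for
a larger matrix, whose eigenvalues lie in tiny intervals around those of $A$. The
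convergence of CG is therefore bounded by a polynomial minimax problem on the union of
these intervals, and their size determines the delay. Greenbaum and Strako\v{s}
\cite{GrSt1992} observed that the delay can even be \emph{predicted}, by running exact CG
on a problem whose eigenvalues have been blurred in advance. Building on Paige's augmented
analysis \cite{Pa2010}, Chen \cite{Ch2026} recently obtained the larger matrix as a small
perturbation of a direct sum of copies of $A$; see also Knyazev \cite{Kn2026}. Closeness
of the computed coefficients to those of the exact algorithm for $A$ itself is known for
matrices with regular spectral distributions \cite{ChTr2024}, and fails in general.

For the block Lanczos algorithm \cite{GoUn1977}, \v{S}imonov\'a and Tich\'y
\cite{SiTi2025} extended Greenbaum's construction under certain sufficient conditions.
They also found experimentally that finite precision block CG follows exact block CG for
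a blurred problem. Sinha \cite{Si2026} then proved an exact block Lanczos relation for a
perturbed direct sum of copies of $A$, addressing a problem from
\cite[Section~2.6]{Am2026}.

Two questions suggested by the experiment in \cite[Section~3]{SiTi2025} are left open by
these results. First, their model matrices depend on the rounding errors, so they describe
a computation only after it has been done. Is there a blurred problem that provably
predicts it? Second, the intervals do not shrink with the block size $p$, so the minimax
bound allows a block step the same delay as a single-vector step. Can blocking reduce the
delay caused by rounding errors?

The aim of this paper is to answer both questions affirmatively for a \emph{seeded}
algorithm. The recurrence is the usual one, but the starting block is randomly perturbed,
and the block $v_0$, normally zero, is a tiny random matrix. We show that rounding errors
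of any kind, if sufficiently smaller than these perturbations, have little effect on the
computed vectors and coefficients (Theorem~\ref{thm:forward}). The behavior of the
algorithm is then determined by the seed, which we are free to design. Our main result,
Theorem~\ref{thm:main}, gives a seed of size about $t$, for $A$ padded with $2p$ rows, for
which the intervals around well-separated simple eigenvalues have radius about $t^p$. If
consecutive blocks are kept orthogonal and the requested accuracy is
$\sigma\ge\epsilon^{1/5}$, one can take $t=\epsilon/\sigma^2$. The constants are large, so
this is a statement about sufficiently high precision: the number of bits must exceed a
multiple of $p$ times the logarithm of the problem parameters. We prove nothing about the
unseeded algorithm.

Section~\ref{sec:alg} introduces the seeded algorithm, and Section~\ref{sec:blur}
identifies it with the exact block Lanczos algorithm for a blurred problem.
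Section~\ref{sec:fp} lists our assumptions on the rounding errors. In
Section~\ref{sec:model} we prove that the blurred problem predicts the finite precision
computation. Section~\ref{sec:cg} contains the convergence theorem and an example.

Throughout, $A\in\R^{n\times n}$ is symmetric with $\|A\|\le1$, the number of iterations
is $k$, and $\theta\in(0,1)$ is a failure probability. Norms are 2-norms unless stated
otherwise, and $X^+$ is the pseudoinverse of $X$. We put $N=2nk/\theta$ and write $\OO(z)$
for a scalar or matrix of norm at most $N^cz$, where $c$ is an absolute constant. Thus, as
in \cite{SiTi2025}, the symbol $\OO$ hides polynomial factors.

\section{The seeded block Lanczos algorithm}\label{sec:alg}

Let $n\ge2p$, let $q\in\R^{n\times p}$ have full column rank, and let
$r\in\R^{n\times p}$. We call $r$ the \emph{seed}. For $r=0$, Algorithm~\ref{alg} is the
standard block Lanczos algorithm.

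\begin{algorithm}[htbp]
\caption{Seeded block Lanczos}\label{alg}
\begin{algorithmic}[1]
\Require{$A$, $q$, $r$}
\State{$v_1\beta_1=q$}\label{line:qr1}
\State{$v_0=(I-v_1v_1^T)r$}
\For{$j=1,\ldots,k$}
\State{$w=Av_j-v_{j-1}\beta_j^T$}
\State{$\alpha_j=v_j^Tw$}
\State{$w=w-v_j\alpha_j$}
\State{$v_{j+1}\beta_{j+1}=w$}\label{line:qr2}
\EndFor
\end{algorithmic}
\end{algorithm}

On lines \ref{line:qr1} and \ref{line:qr2} we allow any factorization in which the first
factor has $p$ orthonormal columns. A different choice multiplies each $v_j$, $j\ge1$, by
an orthogonal matrix from the right. We say that the algorithm \emph{breaks down} if one
of $\beta_1,\ldots,\beta_{k+1}$ is singular. Otherwise $v_{j-1}^Tv_j=0$, the blocks
$\alpha_j=v_j^TAv_j$ are symmetric, and
\begin{equation}\label{eq:rel}
AV_k=V_kT_k+v_{k+1}\beta_{k+1}\mathbf e_k^T+v_0\beta_1^T\mathbf e_1^T .
\end{equation}
Here $V_k=[v_1,\ldots,v_k]$, the matrix $\mathbf e_j$ is the $j$th block column of
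$I_{kp}$, and $T_k$ is symmetric block tridiagonal with diagonal blocks
$\alpha_1,\ldots,\alpha_k$ and subdiagonal blocks $\beta_2,\ldots,\beta_k$.

The seed acts as a single error committed in the first iteration. In general it destroys
the orthogonality of $V_k$ even in exact arithmetic, and the algorithm does not terminate
after $n/p$ iterations.

\section{Exact block Lanczos for a blurred problem}\label{sec:blur}

The effect of this single error can be described in closed form. Put $E=v_0q^T$ and
\begin{equation}\label{eq:model}
\hat A=\begin{bmatrix}
A-E-E^T & E & \\
E^T & A-E-E^T & \ddots\\
 & \ddots & \ddots
\end{bmatrix},\qquad
\hat q=\begin{bmatrix}q\\0\\\vdots\end{bmatrix}.
\end{equation}
The matrix $\hat A$ acts on square summable sequences $f=(f_1,f_2,\ldots)$ with
$f_l\in\R^n$. It is infinite only for convenience, since $k$ iterations involve just its
leading $k+1$ block rows and columns. We use the shift $Sf=(f_2,f_3,\ldots)$ and, for
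finitely supported $f$, the sum $\Sigma f=\sum_lf_l$. Recovering nonorthogonal Lanczos
vectors by summing over copies of $\R^n$ is an idea from \cite{Ch2026,Kn2026}.

\begin{thm}\label{thm:exact}
It holds that $\|\hat A-I\otimes A\|\le2\|E\|$. Algorithm~\ref{alg} applied to $(A,q,r)$
breaks down if and only if the standard block Lanczos algorithm applied to
$(\hat A,\hat q)$ does. If they do not, then with matching factorizations they produce the
same $\alpha_j$ and $\beta_j$, and their block vectors satisfy $v_j=\Sigma\hat v_j$ for
$j\ge1$.
\end{thm}

\begin{proof}
We have $\hat A-I\otimes A=H+H^T$, where $H=(S-I)(I\otimes E)$. With $\Pi=v_1v_1^T$ it
holds that $E=(I-\Pi)E\Pi$. Hence $H^2=0$ and $\|H+H^T\|=\|H\|\le2\|E\|$.

Summing and shifting the block rows of \eqref{eq:model} gives
\begin{equation}\label{eq:comm}
\Sigma\hat Af=A\Sigma f-v_0\hat q^Tf,\qquad S\hat Af-\hat ASf=\hat q\,v_0^Tf_1 .
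\end{equation}
Let $\KK_j=\mathrm{colspan}\{\hat q,\ldots,\hat A^{j-1}\hat q\}$ and $\KK_0=\{0\}$. Since
$S\hat q=0$ and $v_0^Tq=0$, the second identity shows that $S\KK_2=\{0\}$. If
$S\KK_j\subset\KK_{j-2}$ for some $j\ge2$, it also shows that
$S\hat A\KK_j\subset\hat A\KK_{j-2}+\KK_1\subset\KK_{j-1}$. Therefore
$S\KK_{j+1}\subset\KK_{j-1}$ for all $j\ge1$. Now
\[
(\Sigma f)^T(\Sigma g)=f^Tg+\sum_{l\ge1}\big((S^lf)^Tg+f^TS^lg\big).
\]
If $f,g\in\KK_{j+1}$ are orthogonal to $\KK_{j-1}$, the sum vanishes. Thus $\Sigma$ is an
isometry on $\KK_{j+1}\cap\KK_{j-1}^\perp$.

Suppose that the two algorithms agree up to $v_j$ and $\beta_j$, and let
$\hat w=\hat A\hat v_j-\hat v_{j-1}\beta_j^T-\hat v_j\hat\alpha_j$, with $\hat v_0=0$. The
product $\hat q^T\hat v_j$ equals $\beta_1^T$ for $j=1$ and is zero otherwise. By
\eqref{eq:comm},
\[
\Sigma\hat w=Av_j-v_{j-1}\beta_j^T-v_j\hat\alpha_j .
\]
The columns of $\hat v_j$ and $\hat w$ lie in $\KK_{j+1}\cap\KK_{j-1}^\perp$, so
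$v_j^T\Sigma\hat w=0$. Hence $\hat\alpha_j=\alpha_j$, and $\Sigma\hat w$ is the block $w$
on line~\ref{line:qr2}. Moreover, $w^Tw=\hat w^T\hat w$. The two blocks therefore have the
same rank, and if it is $p$, we can take $\hat v_{j+1}=\hat w\beta_{j+1}^{-1}$.
\end{proof}

The model is a blurred problem of the kind used in \cite{GrSt1992,SiTi2025}. Let $u$ be a
unit eigenvector of $A$ with eigenvalue $\lambda$, and let $\tau=u^TEu$. The compression
of $\hat A$ to the copies of $u$ is tridiagonal Toeplitz, with entries $\tau$,
$\lambda-2\tau$, $\tau$. Its spectrum is the interval with endpoints $\lambda$ and
$\lambda-4\tau$.

Only neighboring copies of $A$ are coupled in \eqref{eq:model}, and only weakly. This
limits the number of Ritz values that one eigenvalue can attract.

\begin{thm}\label{thm:count}
Suppose that $0<\|E\|\le1/2$ and that Algorithm~\ref{alg} does not break down. Let
$\Gamma=\prod_{j=2}^k(8\|\beta_j^{-1}\|)$, and let $\ell$ be an integer with
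$\sqrt k\,\Gamma\|E\|^\ell\le1/2$. If $A$ has $m$ eigenvalues, counted with multiplicity,
within $2h+4\|E\|$ of a real number $\lambda$, then $T_k$ has at most $p+\ell m$
eigenvalues within $h$ of $\lambda$.
\end{thm}

\begin{proof}
Let $B$ multiply $f_l$ by $\|E\|^{1-l}$. Then $\|B\hat AB^{-1}\|\le4$, and
$\|T_k\|\le2$. The recurrence for $\hat v_j$ gives $\|B\hat v_j\|\le\Gamma$ for $j\le k$.
Hence the part of a unit vector $f\in\KK_k$ beyond the first $\ell$ copies has norm at
most $1/2$.

Suppose that $T_k$ has $d$ eigenvalues within $h$ of $\lambda$. In the corresponding
invariant subspace, the vectors $y$ with $\mathbf e_k^Ty=0$ form a space of dimension at
least $d-p$. For such a unit vector, $f=[\hat v_1,\ldots,\hat v_k]y$ satisfies
$\|(I\otimes A-\lambda)f\|\le h+2\|E\|$. The part of $f$ orthogonal to all copies of the
$m$ eigenvectors thus has norm at most $1/2$. It follows that the projection of $f$ onto
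the first $\ell$ copies of these eigenvectors is nonzero, and $d-p\le\ell m$.
\end{proof}

The term $\ell m$, which counts the repeated copies, is not multiplied by $p$, although
$T_k$ has $kp$ eigenvalues. This suggests that the $p$ columns could share the cost of the
copies. In Section~\ref{sec:cg} we construct a seed that makes them share it equally.

\section{The finite precision block Lanczos algorithm}\label{sec:fp}

We mark computed quantities by a tilde and assume only local error bounds.

\begin{defn}\label{def:run}
An \emph{$\epsilon$-run} of Algorithm~\ref{alg} consists of blocks
$\tv_0,\ldots,\tv_{k+1}$, $\ta_1,\ldots,\ta_k$ and $\tb_1,\ldots,\tb_{k+1}$ for which each
of the following matrices has norm at most $\epsilon$, for $j=1,\ldots,k$:
\begin{gather*}
\tv_1\tb_1-q,\qquad \tv_1^T\tv_1-I_p,\qquad \tv_0-(I-\tv_1\tv_1^T)r,\\
A\tv_j-\tv_{j-1}\tb_j^T-\tv_j\ta_j-\tv_{j+1}\tb_{j+1},\qquad
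\tv_{j+1}^T\tv_{j+1}-I_p,\qquad \tv_j^T\tv_{j+1}\tb_{j+1}.
\end{gather*}
The run is \emph{locally reorthogonalized} if also $\|\tv_j^T\tv_{j+1}\|\le\epsilon$ for
$j=1,\ldots,k$.
\end{defn}

These are the usual bounds for an implementation with Householder QR factorizations, with
$\epsilon$ equal to $\OO(1)$ times the unit roundoff. They are collected in
\cite[Section~4]{SiTi2025}, following work of Carson and Chen. A locally reorthogonalized
run is obtained by factorizing $[\tv_j,w]$ on line~\ref{line:qr2}, and keeping the last
$p$ columns of the orthonormal factor and the trailing block of the triangular one. The
recurrence remains short. We assume nothing about $\tv_i^T\tv_j$ for $|i-j|>1$, and the
errors may depend on the input in any way. The matrices $\tilde V_k$ and $\tilde T_k$ are
assembled from the computed blocks in the same way as $V_k$ and $T_k$.

\section{Model of finite precision computations}\label{sec:model}

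In this section we show that \eqref{eq:model} predicts all $\epsilon$-runs with small
$\epsilon$, provided that the input is random. Let
\begin{equation}\label{eq:input}
q=\bar q+\sigma G,\qquad r=\bar r+tG',\qquad 0<t\le\sigma\le1,\qquad\|\bar r\|\le t/\sigma,
\end{equation}
where $G$ and $G'$ have independent standard normal entries. We assume that either
$\bar q^T\bar q=I_p$, or $\bar q=0$ and $\sigma=1$. The second case is the usual Gaussian
starting block. We regard $x=(G,G')$ as a vector in $\R^{2np}$.

We will replace each rounding error by a small change of $x$. This requires a bound on the
derivative of the $j$th iterate with respect to $x$, and a bound on a right inverse of
that derivative. The first comes from Theorem~\ref{thm:exact}. The second follows from the
first, because the recurrence is symplectic.

\subsection{The recurrence as a symplectic map}

Let $\MM$ be the set of pairs $(\Pi,Y)$ of $n\times n$ matrices, where $\Pi$ is an
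orthogonal projector of rank $p$ and $Y=(I-\Pi)Y\Pi$. It is a manifold of dimension
$2p(n-p)$, on which we use the Frobenius norm. The \emph{state} of Algorithm~\ref{alg} is
\[
z_j=(v_jv_j^T,\;v_{j-1}\beta_j^Tv_j^T)\in\MM .
\]
It does not depend on the choice of factorizations. Define
\[
W(\Pi,Y)=(I-\Pi)A\Pi-Y,\qquad F_1(\Pi,Y)=(\Pi,W(\Pi,Y)),\qquad F_2(\Pi,Y)=(YY^+,Y^T),
\]
where $F_2$ is defined if $Y$ has rank $p$. Since $W(z_j)=v_{j+1}\beta_{j+1}v_j^T$, one
iteration is the map $F=F_2\circ F_1$, and it breaks down precisely when $W(z_j)$ has rank
less than $p$.

Let $\vartheta=\tr(Y^Td\Pi)$ and $\omega=d\vartheta$. For tangent vectors
$\xi=(\dot\Pi,\dot Y)$ and $\xi'=(\dot\Pi',\dot Y')$,
\[
\omega(\xi,\xi')=\tr(\dot Y^T\dot\Pi')-\tr(\dot Y'^T\dot\Pi),\qquad
|\omega(\xi,\xi')|\le\|\xi\|\|\xi'\|.
\]
The map $F$ is a relative of the discrete Neumann systems studied in
\cite{MoVe1991,Ra1992,FeJo2015}, which are known to be symplectic. We verify the property
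directly.

\begin{lem}\label{lem:symp}
The map $F$ preserves $\omega$, and $F^k$ is defined on a dense open subset of $\MM$.
\end{lem}

\begin{proof}
The map $F_1$ is an involution of $\MM$, and $F_2$ is an involution of a dense open
subset. This gives the second claim. From $d\Pi=\Pi\,d\Pi\,(I-\Pi)+(I-\Pi)\,d\Pi\,\Pi$ we
obtain $F_1^*\vartheta=\frac12d\tr(A\Pi)-\vartheta$. Next, let $\Pi'=YY^+$.
Differentiate $\Pi\Pi'=0$, multiply by $Y$ and take the trace. Since $\Pi'Y=Y=Y\Pi$, the
result is $\tr(Yd\Pi)+\tr(Yd\Pi')=0$, that is, $F_2^*\vartheta=-\vartheta$. Both maps
therefore change the sign of $\omega$.
\end{proof}

\subsection{Dependence on the input}

We write $\Psi_j(x)$ for the state $z_j$ as a function of $x$. Thus
$\Psi_1(x)=(qq^+,(I-qq^+)rq^T)$ and $\Psi_j=F^{j-1}\circ\Psi_1$. The degree of an iterated
rational map usually grows exponentially. Here it grows polynomially, as is characteristic
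of integrable maps \cite{BeVi1999}. This allows an argument by volumes of tubes, in the
manner of \cite{BuCuLo2008}.

We need the following case of \cite[Theorem~1.1]{BaLe2023}. Let $Z\subset\R^m$ be the zero
set of a nonzero polynomial of degree at most $d$, and let $x$ be uniformly distributed in
a ball of radius $s$. Then the probability that $\mathrm{dist}(x,Z)\le\varrho$ is at most
$16e\,md\varrho/s$. (It is stated there for $\varrho\le s/((4d+1)(m-1))$; for larger
$\varrho$ the bound exceeds one.) A standard normal vector is a mixture of uniform
distributions on centered balls, with $s^2$ distributed as $\chi^2_{m+2}$. The mean of
$1/s$ is at most one, so for standard normal $x$,
\begin{equation}\label{eq:tube}
\mathbb P\big(\mathrm{dist}(x,Z)\le\varrho\big)\le16e\,md\varrho .
\end{equation}

\begin{lem}\label{lem:ball}
There is a number $\varrho\le1$ with $1/\varrho=\OO(1)$ such that the following holds with
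probability at least $1-\theta$. For all inputs $x'$ with $\|x'-x\|\le\varrho$, the
algorithm does not break down, and $x'$, $q^+$ and the derivatives
$d\Psi_1,\ldots,d\Psi_{k+1}$ at $x'$ are $\OO(1)$.
\end{lem}

\begin{proof}
We exclude four events, each of probability at most $\theta/4$. By Markov's inequality, we
may assume that $\|x\|\le B$ for a fixed $B=\OO(1)$, $B\ge1$. If $\sigma\le1/(2B)$, then
$\|q^+\|\le2$. Otherwise we use that a given column of $q$ lies within $\sigma s$ of the
span of the others with probability at most $s$. The sum of the inverse squares of these
$p$ distances is $\|q^+\|_F^2$, so we may again assume that $q^+=\OO(1)$.

Let $K_j=[\hat q,\ldots,\hat A^{j-1}\hat q]$, $Q_j=K_j(K_j^TK_j)^{-1}K_j^T$. These matrices
have finitely many nonzero entries. By Theorem~\ref{thm:exact}, for $j\ge2$,
\[
\Psi_j=\big(\Sigma(Q_j-Q_{j-1})\Sigma^T,\;\Sigma Q_{j-1}\hat A(Q_j-Q_{j-1})\Sigma^T\big).
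\]
The entries of $\det(q^Tq)\hat A$ are polynomials in $x$ of degree at most $2p+2$. By
Cramer's rule there is a polynomial $g$ of degree $\OO(1)$, vanishing exactly at the inputs
that lead to breakdown, such that the entries of all $g\Psi_j$ are polynomials of degree
$\OO(1)$. It is not identically zero, by Lemma~\ref{lem:symp} and because $\Psi_1$ maps
onto $\MM$.

One iteration increases $\|Y\|$ by at most one, so $\Psi_j=\OO(1)$ on the ball
$\|x\|\le B$. Consider the intersection of this ball with a line parallel to a coordinate
axis. For almost every such line, each entry of $\Psi_j$ is a bounded rational function of
degree $\OO(1)$ on this segment. It has $\OO(1)$ intervals of monotonicity, and hence total
variation $\OO(1)$. The normal density is bounded by one, so integration over the lines
gives
\[
\mathbb E\big(\|\partial\Psi_j/\partial x_i\|\,\mathbf 1_{\|x\|\le B}\big)=\OO(1).
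\]
Put $\Phi=\sum_j\|d\Psi_j\|_F^2$. By Markov's inequality, we may assume that $\Phi(x)<L$
for a fixed $L=\OO(1)$.

Finally, $g^5(L-\Phi)$ is a nonzero polynomial of degree $\OO(1)$ that is divisible by
$g$. By \eqref{eq:tube}, we may assume that it has no zero within $\varrho$ of $x$. On
this ball, $g\ne0$ and, by continuity, $\Phi<L$. After decreasing $\varrho$, the bound on
$q^+$ holds there as well.
\end{proof}

\begin{lem}\label{lem:lift}
Assume the conclusion of Lemma~\ref{lem:ball}. There is $\Lambda=\OO(1/(\sigma t))$,
$\Lambda\ge1$, with the following properties. Let $s_0=\varrho/(2\Lambda)$,
$\|x'-x\|\le\varrho/2$ and $j\le k$.
\begin{enumerate}
\item[(i)] If a smooth path in $\MM$ of length $\ell<s_0$ joins $\Psi_j(x')$ to $z$, then
$z=\Psi_j(x'')$ for some $x''$ with $\|x''-x'\|\le\Lambda\ell$.
\item[(ii)] The $p$th singular value of $W(\Psi_j(x'))$ is at least $s_0$.
\end{enumerate}
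\end{lem}

\begin{proof}
Fix a point of the ball of Lemma~\ref{lem:ball}, with input $(q,r)$ and $\Pi=qq^+$. Let
$u_1,\ldots,u_{p(n-p)}$ be a basis of $\{u\in\R^{n\times p}:\Pi u=0\}$ that is orthonormal
in the Frobenius inner product. Consider the directions
\[
h_i=(u_i/\sigma,\;u_iq^+r/t)=\OO(1/\sigma),\qquad h_i'=(0,\;u_i/t)=\OO(1/t).
\]
Along $h_i'$, the derivative of $\Psi_1$ is $\dot\Pi=0$, $\dot Y=u_iq^T$. Along $h_i$, we
have $\dot q=u_i$ and $\dot r=u_iq^+r$, so $\dot\Pi=u_iq^++(u_iq^+)^T$ and
\[
(I-\Pi)\dot Y\Pi=(I-\Pi)(\dot r-\dot\Pi r)q^T=0,\qquad \Pi\dot Y(I-\Pi)=0 .
\]
Only these two parts of $\dot Y$ enter $\omega$. Hence the vectors $\xi_i=d\Psi_jh_i$ and
$\xi_i'=d\Psi_jh_i'$ satisfy
\[
\omega(\xi_i,\xi_l)=\omega(\xi_i',\xi_l')=0,\qquad
\omega(\xi_i',\xi_l)=\tr(u_i^Tu_l)=\delta_{il}
\]
for $j=1$, and by Lemma~\ref{lem:symp} for every $j$. Their number is $\dim\MM$, so they
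form a basis of the tangent space. Every tangent vector $\xi$ then equals $d\Psi_jh$, where
\[
h=\sum_i\big(\omega(\xi_i',\xi)h_i-\omega(\xi_i,\xi)h_i'\big),\qquad
\|h\|\le2\|d\Psi_j\|\,\|\xi\|\sum_i\|h_i\|\|h_i'\|\le\Lambda\|\xi\| .
\]

Thus $\Psi_j$ is a submersion on the ball. Lift the path in (i), starting at $x'$ and
always taking the preimage of its velocity that has least norm. The lift has length at most
$\Lambda\ell<\varrho/2$. It therefore stays inside the ball and extends over the whole
path, which proves (i). If (ii) were false, a segment of length less than $s_0$, with $\Pi$
fixed, would lead to a state at which $W$ has rank less than $p$. By (i), some input in the
ball would lead to breakdown.
\end{proof}

\subsection{The forward error}

For an $\epsilon$-run with the input \eqref{eq:input}, define
\begin{equation}\label{eq:eta}
\eta=\frac{\epsilon}{\sigma t}\quad\text{if the run is locally reorthogonalized},\qquad
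\eta=\frac{\epsilon}{(\sigma t)^2}\quad\text{otherwise}.
\end{equation}

\begin{thm}\label{thm:forward}
There is an absolute constant $c$ such that the following holds with probability at least
$1-\theta$ for the input \eqref{eq:input}. The exact Algorithm~\ref{alg} does not break
down. For every $\epsilon$-run with $\eta\le N^{-c}$, the factorizations in the exact
algorithm can be chosen so that
\[
\|\tv_j-v_j\|,\ \|\tb_j-\beta_j\|\le N^c\eta\quad(1\le j\le k+1),\qquad
\|\ta_j-\alpha_j\|\le N^c\eta\quad(1\le j\le k).
\]
\end{thm}

\begin{proof}
Assume the conclusion of Lemma~\ref{lem:ball}. Taking $c$ large, we can make each of the
finitely many expressions of the form $\OO(\eta)$ below as small as needed. Put
$\tilde m_j=\tv_{j-1}\tb_j^T$ and $\tilde w_j=\tv_{j+1}\tb_{j+1}$.
Definition~\ref{def:run} gives
\begin{equation}\label{eq:wt}
\|\tilde w_j-(I-\tv_j\tv_j^+)(A\tv_j-\tilde m_j)\|\le3\epsilon .
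\end{equation}
Hence $\|\tilde m_{j+1}\|\le(1+2\epsilon)\|\tilde w_j\|\le(1+2\epsilon)(2+\|\tilde m_j\|)$,
and all computed quantities are $\OO(1)$.

Let $\epsilon'=\epsilon$ for a locally reorthogonalized run and $\epsilon'=4\epsilon/s_0$
otherwise. In both cases $\Lambda\epsilon'$ and $\epsilon'/s_0$ are $\OO(\eta)$. We
construct inputs $x_1=x,x_2,\ldots,x_{k+1}$ with $x_{j+1}-x_j=\OO(\eta)$ and
\begin{equation}\label{eq:ind}
\Psi_j(x_j)=(\tv_j\tv_j^T,\;\tilde m_j\tv_j^T)+\OO(\epsilon'),
\end{equation}
with constants independent of $j$. In particular, $\|x_j-x\|\le\varrho/2$ throughout. For
$j=1$, \eqref{eq:ind} follows from Definition~\ref{def:run} and $q^+=\OO(1)$.

Suppose that $x_j$ has been constructed. From \eqref{eq:wt}, \eqref{eq:ind} and
$W(\Pi,Y)=(I-\Pi)(A\Pi-Y)$, we get
\begin{equation}\label{eq:half}
F_1(\Psi_j(x_j))=(\tv_j\tv_j^T,\;\tv_{j+1}\tb_{j+1}\tv_j^T)+\OO(\epsilon').
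\end{equation}
By Lemma~\ref{lem:lift}(ii), the smallest singular value of $\tb_{j+1}$ is at least
$s_0/4$. Hence $\|\tv_j^T\tv_{j+1}\|\le\epsilon'$ for both kinds of runs, and the
orthonormal polar factor $[a,a']$ of $[\tv_j,\tv_{j+1}]$ differs from this matrix by
$\OO(\epsilon')$. Define
\[
z=F_1(aa^T,\;a'\tb_{j+1}a^T)\in\MM .
\]
By \eqref{eq:half}, the points $z$ and $\Psi_j(x_j)$ are at distance $\OO(\epsilon')$.
They are joined in $\MM$ by a path of length $\OO(\epsilon')$. Indeed, join their
projectors by a shortest path $\Pi(s)$, interpolate their second components linearly, and
multiply the interpolant by $I-\Pi(s)$ from the left and by $\Pi(s)$ from the right.
Lemma~\ref{lem:lift}(i) gives $x_{j+1}=x_j+\OO(\eta)$ with $\Psi_j(x_{j+1})=z$. Then
\[
\Psi_{j+1}(x_{j+1})=F_2(aa^T,\;a'\tb_{j+1}a^T)=(a'a'^T,\;a\tb_{j+1}^Ta'^T).
\]
This is \eqref{eq:ind} for $j+1$. Its error comes only from the polar factor, so the
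constant does not grow with $j$.

Since $d\Psi_j=\OO(1)$ on the ball, \eqref{eq:ind} implies that
$z_j=(\tv_j\tv_j^T,\tilde m_j\tv_j^T)+\OO(\eta)$. The first component allows us to choose
the basis $v_j=\tv_j+\OO(\eta)$. The second then gives
$\tilde m_j=v_{j-1}\beta_j^T+\OO(\eta)$, and so $\tb_j=\beta_j+\OO(\eta)$ for $j\ge2$.
Finally, $\tb_1=\tv_1^Tq+\OO(\epsilon)$ and
$\ta_j=\tv_j^T(A\tv_j-\tilde m_j)+\OO(\epsilon)$.
\end{proof}

To summarize, take a Gaussian starting block, the seed $r=\sqrt\epsilon\,G'$ and a locally
reorthogonalized run with $\epsilon\le N^{-2c}$. With probability at least $1-\theta$, the
spectrum of the matrix \eqref{eq:model} lies within $\OO(\sqrt\epsilon)$ of that of $A$,
and this matrix determines all computed Ritz values to within $\OO(\sqrt\epsilon)$. This
includes the repeated copies and the unconverged Ritz values, and no assumption on the
spectrum of $A$ is needed.

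\section{Convergence of block CG}\label{sec:cg}

We now solve $AX=b$, where $b\in\R^{n\times p}$ and $2\le p\le n$. After a QR
factorization, we may assume that $b^Tb=I_p$. We use the Lanczos form of block CG
\cite{OL1980}. Let the eigenvalues of $A$ lie in $[\gamma,1]$, where $\gamma>0$. The number
$\gamma$ will also serve as a separation threshold, and in this section we put
$N=2nk/(\theta\gamma)$ in the definition of $\OO$.

\subsection{Construction of the seed}

Choose $\zeta_0,\zeta_1\in[\gamma,1]$ with $|\zeta_0-\zeta_1|\ge\gamma$, preferably in a
dense part of the spectrum, and pad $A$ to
\[
A^\sharp=\diag(A,\;\zeta_0I_p,\;\zeta_1I_p).
\]

\begin{defn}
An eigenvalue of $A^\sharp$ is \emph{isolated} if it is simple and at distance at least
$\gamma$ from the other eigenvalues. Let $\Omega(\delta,\delta')$ be the union of the
closed intervals of radius $\delta$ around the isolated eigenvalues and of radius $\delta'$
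around the remaining ones. The \emph{minimax bound} is
\[
\EE_k(\delta,\delta')=\min_{\deg\chi\le k,\ \chi(0)=1}\ \max_{z\in\Omega(\delta,\delta')}|\chi(z)|,
\]
where $\chi$ is a real scalar polynomial.
\end{defn}

Let $R=N^{c_0}$, $K=R^{p+1}$ and $C=N^{c_1p}$. Here $c_0$ is a sufficiently large absolute
constant, and $c_1$ is an absolute constant that is sufficiently large in terms of $c_0$.
The constants hidden in $\OO$ will not depend on them. We assume that
\begin{equation}\label{eq:par}
0<\sigma\le1/C,\qquad 0<t\le\sigma^2/C .
\end{equation}
In particular, $\sigma K\le1/2$ and $t\le\sigma^2/(KR)^2$. Let $e_1,\ldots,e_p$ be the
columns of $I_p$, and let $J=\sum_{i<p}e_ie_{i+1}^T$. Let $U$ be a uniformly distributed
$p\times p$ orthogonal matrix, independent of $G$ and $G'$. We apply Algorithm~\ref{alg}
to $A^\sharp$ and the input \eqref{eq:input} with
\begin{equation}\label{eq:seed}
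\bar q=\frac1{\sqrt3}\begin{bmatrix}bU\\I_p\\I_p\end{bmatrix},\qquad
\bar r=Kt\begin{bmatrix}0\\J^T\\-J^T\end{bmatrix}.
\end{equation}
From now on $\hat A$ is the matrix \eqref{eq:model} built from $A^\sharp$.

The idea is that the shift $J$ passes the successive copies of an eigenvalue from each
column to the next, while the random part of the seed closes the cycle. The next lemma
makes this precise.

\subsection{The resolvent near an isolated eigenvalue}

Let $X(z)=(z-\hat A)^{-1}\hat q$, with blocks $X_1(z),X_2(z),\ldots$, and let
$D(z)=v_0^TX_1(z)$. By \eqref{eq:comm}, $(z-\hat A)SX(z)=\hat qD(z)$. Thus $SX=XD$, that
is,
\begin{equation}\label{eq:geom}
X_{l+1}(z)=X_1(z)D(z)^l,\qquad l\ge0 .
\end{equation}
Put $\Delta=\diag(1,R,\ldots,R^{p-1})$ and $Z(s)=J+s^{-1}e_pe_1^T$. For $|s|=1$, the matrix
$Z(s)$ is unitary and
\begin{equation}\label{eq:cyc}
e_1^TZ(s)^{ap+d}=s^{-a}e_{d+1}^T,\qquad a\ge0,\quad 0\le d<p .
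\end{equation}

\begin{lem}\label{lem:res}
The following holds with probability at least $1-\theta/2$. We have $q=\bar q+\OO(\sigma)$,
and $v_0$ and $E$ are $\OO(Kt)$. For each isolated eigenvalue $\lambda_i$, with unit
eigenvector $u_i$, there are nonzero real numbers $\kappa_i,\rho_i,\tau_i$ satisfying
\[
\kappa_i=\OO(1),\qquad 4\|E\|\le|\rho_i|=\OO(1/R),\qquad|\tau_i|\le1/4,\qquad
2|\rho_i\tau_i^p|\le(Ct)^p,
\]
such that for $z=\lambda_i+\rho_is$, $|s|=1$, and all $l\ge0$,
\begin{equation}\label{eq:res}
u_i^TX_{l+1}(z)\Delta^{-1}=\frac{\kappa_i\tau_i^l}{z-\lambda_i}
\big(e_1^T+\OO(1/R)\big)\big(Z(s)+\OO(1/R)\big)^l .
\end{equation}
\end{lem}

\begin{proof}
We may assume that $G$ and $G'$ are $\OO(1)$. Then
$\Pi=qq^+=\bar q\bar q^T+\OO(\sigma)$. Since $\bar q^T\bar r=0$ and $\sigma K\le1$, it
follows that $v_0=\bar r+\OO(t)$. This proves the first claim.

Let $\varphi=q^Tu_i$ and $\mu=v_0^Tu_i$. The vector $u_i$ vanishes in the padded rows, so
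$\bar r^Tu_i=0$ and $\mu=\OO(t)$. Also $\|\Pi u_i\|\le1/\sqrt3+\OO(\sigma)$. Given $U$ and
$G$, the last entry $\mu_p$ is therefore normal with standard deviation
$t\|(I-\Pi)u_i\|\ge t/2$. The direction of $\varphi$ is uniformly distributed, and, given
$U$, its first entry $\varphi_1$ is normal with standard deviation $\sigma$. By a union
bound, with the required probability and for all $i$,
\begin{equation}\label{eq:anti}
t/\mu_p,\quad \sigma/\varphi_1,\quad \mu/\mu_p,\quad \varphi/\varphi_1\quad\text{are all }\OO(1).
\end{equation}

By \eqref{eq:seed},
\[
\bar r^T(z-A^\sharp)^{-1}\bar q=a(z)J,\qquad
a(z)=\frac{Kt}{\sqrt3}\,\frac{\zeta_0-\zeta_1}{(z-\zeta_0)(z-\zeta_1)} .
\]
With $a_i=a(\lambda_i)$, both $a_i/(Kt)$ and its reciprocal are $\OO(1)$. Define
\[
\kappa_i=\varphi_1,\qquad\tau_i=a_i/R,\qquad\rho_i=R^p\mu_p\varphi_1/a_i .
\]
Then $\rho_i=\OO(1/R)$ and $1/\rho_i=\OO(R/\sigma)$, so \eqref{eq:par} gives
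$\|E\|/\rho_i^2=\OO(1/K)$. Moreover, $\rho_i\tau_i^p=\mu_p\varphi_1a_i^{p-1}$ is a product
of $p$ factors of size $\OO(Kt)$. The stated inequalities follow.

On the circle $|z-\lambda_i|=|\rho_i|$, the resolvent identity and
Theorem~\ref{thm:exact} yield
\[
X_1(z)=(z-A^\sharp)^{-1}q+\OO(\|E\|/\rho_i^2)=(z-A^\sharp)^{-1}q+\OO(1/K).
\]
Since $\rho_i/\varphi_1=\OO(1/R)$, this and \eqref{eq:anti} prove \eqref{eq:res} for $l=0$.
Next, $(z-A^\sharp)^{-1}$ is the sum of $u_iu_i^T/(z-\lambda_i)$ and a matrix of size
$\OO(1)$. In the contribution of the latter to $D(z)$, we may replace $v_0$ and $q$ by
$\bar r$ and $\bar q$ with an error $\OO(t)$. Therefore
\[
D(z)=a(z)J+\frac{\mu\varphi^T}{\rho_is}+\OO(t).
\]
Passing to $\tau_i^{-1}\Delta D\Delta^{-1}$ multiplies the entry $(d,d')$ by
$R^{d-d'+1}/a_i$. The first term becomes $J+\OO(1/R)$. The second has the entries
\[
R^{d-d'+1-p}\,\frac{\mu_d\varphi_{d'}}{\mu_p\varphi_1}\,s^{-1},
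\]
and so becomes $s^{-1}e_pe_1^T+\OO(1/R)$. The third becomes $\OO(R^p/K)=\OO(1/R)$. Now
\eqref{eq:res} follows from \eqref{eq:geom}.
\end{proof}

\subsection{Residual polynomials}

For a polynomial $P(z)=\sum_lP_lz^l$ with coefficients in $\R^p$, write
$P(\hat A)\circ\hat q=\sum_l\hat A^l\hat qP_l$. By \eqref{eq:cyc}, the first $pm$ copies of
an isolated eigenvector are sensitive, to leading order, to only $m$ Taylor coefficients of
$P$. After a small correction, each zero of a scalar polynomial can thus remove $p$ copies.

\begin{lem}\label{lem:poly}
Assume the conclusion of Lemma~\ref{lem:res}, and let $\EE=\EE_k((Ct)^p,Ct)$. For every
$y_0\in\R^p$ there is a polynomial $P$ of degree at most $k$ with $P(0)=y_0$ and
\[
\|P(\hat A)\circ\hat q\|\le\OO(R^{p-1})\,\EE\,\|y_0\| .
\]
\end{lem}

\begin{proof}
Let $\chi^*$ attain $\EE$. For each isolated $\lambda_i$, move the $m_i\ge0$ complex zeros
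of $\chi^*$ that lie within $R^{-1/2}$ of $\lambda_i$ to $\lambda_i$, keeping the leading
coefficient. Call the resulting real polynomial $\chi$, and write
$\chi(z)=\chi_i(z)(z-\lambda_i)^{m_i}$. Comparing the linear factors one at a time, we
obtain
\begin{equation}\label{eq:far}
\chi(z)=\chi^*(z)\big(1+\OO(R^{-1/2})\big)
\end{equation}
whenever $z$ is at distance at least $\gamma/2$ from all isolated eigenvalues. Similarly,
on the disc $|z-\lambda_i|\le2|\rho_i|$,
\[
\chi_i(z)=\chi_i(\lambda_i)\big(1+\OO(R^{-1/2})\big),\qquad
\chi^*(z)=\chi_i(\lambda_i)\psi_i(z)\big(1+\OO(R^{-1/2})\big),
\]
where $\psi_i$ is monic of degree $m_i$. Let $\delta_i=|\rho_i\tau_i^p|$. By Chebyshev's
theorem, $|\psi_i|$ reaches at least $\delta_i^{m_i}$ on the interval of radius $2\delta_i$
around $\lambda_i$. This interval lies in the disc and in $\Omega((Ct)^p,Ct)$, so
\begin{equation}\label{eq:cheb}
|\chi_i(\lambda_i)|\,\delta_i^{m_i}\le2\EE .
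\end{equation}

Given $y\in\R^p$, we look for $P$ in the form
\[
\Delta P(z)=\chi(z)\Big(y+\sum_i\sum_{a=1}^{m_i}h_{i,a}\Big(\frac{\rho_i}{z-\lambda_i}\Big)^a\Big).
\]
This is a polynomial of degree at most $k$. We collect the unknowns $h_{i,a}\in\R^p$ in a
vector $h$ of length $p\sum_im_i\le pk$. On the circle $z=\lambda_i+\rho_is$,
\begin{equation}\label{eq:near}
\Delta P(z)=\chi_i(\lambda_i)\rho_i^{m_i}\Big(s^{m_i}y+\sum_{a=1}^{m_i}s^{m_i-a}h_{i,a}
+\OO(R^{-1/2})(\|y\|+\|h\|)\Big).
\end{equation}
Let $f=P(\hat A)\circ\hat q$, and let $f^{(i)}$ be its spectral projection onto the part of
the spectrum of $\hat A$ within $2\|E\|$ of $\lambda_i$. The circle encloses exactly this
part, so
\begin{equation}\label{eq:cauchy}
u_i^Tf^{(i)}_{l+1}=\frac1{2\pi\mathrm i}\oint u_i^TX_{l+1}(z)\Delta^{-1}\,\Delta P(z)\,dz .
\end{equation}

We require that $u_i^Tf^{(i)}_{l+1}=0$ for all $i$ and all $0\le l<pm_i$. This is a square
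real linear system for $h$. Write $l=ap+d$ with $0\le a<m_i$ and $0\le d<p$. By
\eqref{eq:cyc}, \eqref{eq:res} and \eqref{eq:near}, the integral \eqref{eq:cauchy} equals
\[
\kappa_i\tau_i^l\chi_i(\lambda_i)\rho_i^{m_i}
\Big(e_{d+1}^Th_{i,m_i-a}+\OO(R^{-1/2})(\|y\|+\|h\|)\Big).
\]
After scaling and reordering the equations, the system reads
$(I+\OO(R^{-1/2}))h=\OO(R^{-1/2})y$. It has a unique solution, which is linear in $y$ and
satisfies $\|h\|\le\|y\|$.

For $l\ge pm_i$, the same formulas give
\[
|u_i^Tf^{(i)}_{l+1}|\le\OO(1)\,\big(|\tau_i|(1+\OO(1/R))\big)^l\,
|\chi_i(\lambda_i)|\,|\rho_i|^{m_i}\|y\| .
\]
The ratio of this geometric sequence is at most $1/2$, and $(1+\OO(1/R))^{pm_i}\le2$. By
\eqref{eq:cheb}, the component of $f^{(i)}$ along the copies of $u_i$ has norm
$\OO(\EE)\|y\|$. Furthermore,
$\|(I\otimes A^\sharp-\lambda_i)f^{(i)}\|\le4\|E\|\|f^{(i)}\|$, so the orthogonal component
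has norm at most $4\|E\|\|f^{(i)}\|/\gamma\le\|f^{(i)}\|/2$. Hence
$f^{(i)}=\OO(\EE)\|y\|$.

The rest of the spectrum of $\hat A$ lies within $2\|E\|\le Ct$ of eigenvalues that are not
isolated. There, and also at $z=0$, relation \eqref{eq:far} gives
\[
\Delta P(z)=\chi^*(z)\big(y+\OO(R^{-1/2})\|y\|\big).
\]
Since $\|\Delta^{-1}\|=1$, the spectral theorem, applied to each of the $p$ entries of $P$,
bounds the remaining part of $f$ by $\OO(\EE)\|y\|$. Finally, the linear map
$y\mapsto\Delta P(0)$ is within $1/2$ of the identity. We can therefore achieve $P(0)=y_0$
with $\|y\|\le2R^{p-1}\|y_0\|$.
\end{proof}

\subsection{The convergence theorem}

The block CG approximation obtained from a run is
\begin{equation}\label{eq:sol}
\tilde X_k=\sqrt3\,[I_n,\;0]\,\tilde V_k\tilde T_k^{-1}\mathbf e_1\tb_1U^T .
\end{equation}
We treat this last formula as evaluated exactly. All its factors will turn out to be
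$\OO(1)$, so evaluating it with a backward stable solver adds only $\OO(\epsilon)$.

\begin{thm}\label{thm:main}
Let the eigenvalues of $A$ lie in $[\gamma,1]$, let $b^Tb=I_p$ with $p\ge2$, and let
$C=(2nk/(\theta\gamma))^{c_1p}$. Apply Algorithm~\ref{alg} to $A^\sharp$ and the input
given by \eqref{eq:input} and \eqref{eq:seed}, where $\sigma$ and $t$ satisfy
\eqref{eq:par}. With probability at least $1-\theta$, every $\epsilon$-run for which the
number \eqref{eq:eta} satisfies $\eta\le1/C$ has a nonsingular $\tilde T_k$, and
\begin{equation}\label{eq:main}
\|b-A\tilde X_k\|\le C\Big(\EE_k\big((Ct)^p,\,Ct\big)+\sigma+\eta\Big).
\end{equation}
In particular, the conditions on $\sigma$, $t$ and $\eta$ hold, with $\eta\le\sigma$, in
the following cases:
\begin{enumerate}
\item[(i)] the run is locally reorthogonalized, $\epsilon^{1/5}\le\sigma\le1/C$ and
$t=\epsilon/\sigma^2$;
\item[(ii)] the run is arbitrary, $\epsilon^{1/9}\le\sigma\le1/C$ and
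$t=(\epsilon/\sigma^3)^{1/2}$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $\|\bar r\|=\sqrt2Kt\le t/\sigma$, Theorem~\ref{thm:forward} applies to $A^\sharp$
for each fixed $U$. We use it with failure probability $\theta/2$, and assume both its
conclusion and that of Lemma~\ref{lem:res}. The spectra of $\hat A$ and of its compression
$T_k$ then lie in $[\gamma/2,2]$.

Let $M=T_k^{-1}\mathbf e_1\beta_1$ and $y_0\in\R^p$. By Theorem~\ref{thm:exact}, the
Galerkin approximation from $\KK_k$ to $\hat A^{-1}\hat qy_0$ has the residual
$-\hat v_{k+1}\beta_{k+1}\mathbf e_k^TMy_0$. This residual has the least
$\hat A^{-1}$-norm among all vectors $P(\hat A)\circ\hat q$ with $\deg P\le k$ and
$P(0)=y_0$. Lemma~\ref{lem:poly} therefore gives
\[
\beta_{k+1}\mathbf e_k^TM=\OO(R^{p-1}\EE).
\]
By \eqref{eq:rel},
\[
q-A^\sharp V_kM=-v_{k+1}\beta_{k+1}\mathbf e_k^TM-v_0\beta_1^T\mathbf e_1^TM
=\OO(R^{p-1}\EE+Kt).
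\]
Theorem~\ref{thm:forward} shows that $\tilde T_k=T_k+\OO(\eta)$. Hence
$\tilde T_k^{-1}=\OO(1)$ and
$\tilde V_k\tilde T_k^{-1}\mathbf e_1\tb_1=V_kM+\OO(\eta)$. The first $n$ rows of $q$ are
$bU/\sqrt3+\OO(\sigma)$, and $Kt\le\sigma$. This proves \eqref{eq:main}. In both (i) and
(ii) we have $\eta\le\sigma$ and $t\le\sigma^3\le\sigma^2/C$.
\end{proof}

The bound \eqref{eq:main} concerns the true residual and holds for all $p$ right-hand sides
at once. In case (i) with $\sigma=\epsilon^a$, the radius of the intervals around the
isolated eigenvalues is $C^p\epsilon^{(1-2a)p}$. In the single-vector theory, intervals of
this size correspond to arithmetic with about $(1-2a)p$ times as many digits.

\subsection{An example}

It remains to show that the smaller intervals matter within the range of accuracy covered
by Theorem~\ref{thm:main}. Fix $p\ge2$, let $\gamma$ be small, and put
\[
\epsilon=\gamma^{400c_1p},\qquad\theta=\gamma,\qquad\nu=\lceil\log(1/\epsilon)\rceil,\qquad
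k_*=\log(1/\epsilon)\log(1/\gamma).
\]
Let $A$ have $\lceil1/\gamma\rceil$ equally spaced eigenvalues from $\gamma$ to $2\gamma$,
and the $\nu$ outlying eigenvalues $\lambda_i=\frac12+\frac i{2\nu}$, $i=1,\ldots,\nu$. Take
$\zeta_0=\gamma$, $\zeta_1=2\gamma$, $\sigma=\epsilon^{1/5}$ and $t=\epsilon^{3/5}$.

\begin{thm}\label{thm:example}
There is an absolute constant $c>0$ such that the following holds for each $p\ge2$ and all
sufficiently small $\gamma$.
\begin{enumerate}
\item[(i)] For some $k\le k_*/p$, with probability at least $1-\gamma$, every locally
reorthogonalized $\epsilon$-run with the above input satisfies
$\|b-A\tilde X_k\|\le\epsilon^{1/6}$.
\item[(ii)] For all $k\le ck_*$, it holds that $\EE_k(\epsilon,\epsilon)>\epsilon^{1/6}$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) For $k\le k_*$ we have $N\le\gamma^{-4}$, so $C\le\epsilon^{-1/100}$ and
$Ct\le\epsilon^{1/2}$. The outlying eigenvalues are isolated. Let
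\[
\chi(z)=\Big(1-\frac{2z}{3\gamma}\Big)^d\prod_{i=1}^\nu\Big(1-\frac z{\lambda_i}\Big)^m,\qquad
d=\Big\lceil\frac{\log(1/\epsilon)}5\Big\rceil,\quad
m=\Big\lceil\frac{d\,(1+\log(1/\gamma))}{\log(1/(2\epsilon^{p/2}))}\Big\rceil .
\]
Within $\epsilon^{1/2}$ of $[\gamma,2\gamma]$ we have $|\chi|\le e^{-d}$. Within
$\epsilon^{p/2}$ of $\lambda_i$ we have
$|\chi|\le\gamma^{-d}(2\epsilon^{p/2})^m\le e^{-d}$. The degree $k=d+\nu m$ is asymptotic
to $2k_*/(5p)$ as $\gamma\to0$. By \eqref{eq:main}, the residual is at most
$3C\epsilon^{1/5}\le\epsilon^{1/6}$.

(ii) Let $\Omega=[\gamma,2\gamma]\cup\bigcup_i[\lambda_i-\epsilon,\lambda_i+\epsilon]$.
Since $k^2\gamma\to0$, Markov's inequality for polynomials shows that the maximum of a
polynomial of degree at most $k$ on $[\gamma,2\gamma]$ is at most twice its maximum over
the eigenvalues there. By Bernstein's lemma \cite[Theorem~5.5.7]{Ra1995},
$\EE_k(\epsilon,\epsilon)\ge\frac12e^{-kg}$, where $g$ is the value at zero of the Green
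function of the complement of $\Omega$ with pole at infinity.

Let $\mu$ be the equilibrium measure of $\Omega$ and $\mu_0=\mu([\gamma,2\gamma])$. The
potential $V(z)=\int\log|z-y|\,d\mu(y)$ equals $\log\operatorname{cap}\Omega$ on $\Omega$.
The average of the arcsine measures of the $\nu$ small intervals has logarithmic energy at
most
\[
\frac1\nu\log\frac2\epsilon+\frac1{\nu^2}\sum_{i\ne j}\log\frac{4\nu}{|i-j|}\le c',
\]
where $c'$ is an absolute constant. Hence
$-c'\le\log\operatorname{cap}\Omega=V(\gamma)\le\mu_0\log\gamma$. Next, let $\mu'$ be the
arcsine measure of $[\gamma,2\gamma]$, whose potential equals $\log(\gamma/4)$ on that
interval. Then
\[
g=V(0)-\int V\,d\mu'=\iint\log\frac{y}{|y-z|}\,d\mu'(z)\,d\mu(y)
\le\mu_0\log8+\log\frac1{1-4\gamma}\le\frac{3c'}{\log(1/\gamma)} .
\]
This proves (ii) with $c=1/(20c')$.
\end{proof}

Thus the minimax bound with intervals of radius $\epsilon$ or more cannot yield the
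iteration count in (i) once $p>1/c$. The comparison is with that bound, and is not a lower
bound for the unseeded block algorithm.

\section{Conclusions}

A single perturbation in the first iteration turns the block Lanczos recurrence into the
exact block Lanczos algorithm for an explicit blurred problem. If this perturbation and the
starting block are random, sufficiently small rounding errors can be absorbed into them.
The blurred problem then predicts the computed vectors, coefficients and Ritz values with
high probability. For the seeded algorithm, this gives a rigorous counterpart of the
experiments of Greenbaum and Strako\v{s} \cite{GrSt1992} and of \v{S}imonov\'a and Tich\'y
\cite{SiTi2025}.

Since the seed determines the repeated copies of eigenvalues, it can be used to distribute
them among the columns. With $2p$ additional rows, the radius of the intervals around the
isolated eigenvalues in the minimax bound decreases from about $t$ to about $t^p$. Blocking
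can therefore reduce the delay allowed by Greenbaum's theory, while only two consecutive
blocks are kept orthogonal.

We have not optimized the exponents, and the constants are too large to give a guarantee in
double precision. Theorem~\ref{thm:main} covers accuracies down to about $\epsilon^{1/5}$
in one run, and it concerns the Lanczos form of block CG. It remains open whether the
coupled two-term variants of block CG behave in the same way, and whether random rounding
errors alone, without a seed or padding, produce a comparable gain.

\end{document}
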